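# Mass-Lumped Preconditioners for FEEC: Exact Spectrum, GMRES Bounds and Multigrid with Transforming Smoothers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dabetić proved that, on topologically trivial domains, the mass-lumped Hodge–Dirac, mixed Hodge–Laplace and magnetostatic operators precondition their FEEC counterparts with bounded condition number. We determine the spectrum of the preconditioned operators exactly, for any topology and under the same norm equivalence, with constants $c_\pm$. Modulo harmonic forms the spectrum is real and lies in $[c_-^2,c_+^2]$. GMRES in the Sobolev inner product converges at the mesh-independent rate $(c_+-c_-)/(c_++c_-)$, up to a polynomial factor.

On nested quasi-uniform meshes, mesh-independent convergence persists for linear-cost multilevel methods with transforming smoothers of Richardson type. The additive method needs only the norm equivalence. The lumped V-cycle is uniform if the lumping passes a patch test and the smoother is sufficiently damped. If the lumped products are also nested on closed forms, every relaxation parameter in $(0,2)$ is admissible. Under Freudenthal refinement, three standard lumpings pass the patch test in 2D and 3D and are nested in 2D. An example shows that norm equivalence alone is not enough for the V-cycle.

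## 1 Introduction

Finite element exterior calculus (FEEC) leads to indefinite systems for the Hodge–Dirac operator, the mixed Hodge-Laplacian and magnetostatics. Dabetić [1] proposed to precondition them by their mass-lumped versions, and to invert the latter approximately by multigrid with transforming smoothers. The main result of [1] (Theorems 3.14, 3.17 and 3.20) bounds the condition number of the preconditioned operator, assuming trivial topology and uniformly equivalent norms. This confines the eigenvalues to an annulus, which does not control GMRES. Uniform GMRES bounds and a multigrid convergence theory are left open there.

In this article we show that the preconditioned operator is block triangular with positive definite diagonal blocks. To see the mechanism, take the Hodge–Dirac operator with trivial topology, and write $[\cdot,\cdot]$ for the lumped inner product. The preconditioned operator maps $u$ to the solution $u'$ of
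$$[du',v]+[u',dv]=\langle du,v\rangle+\langle u,dv\rangle\qquad\text{for all }v .$$
Let $K$ be the operator on exact forms given by $[Kb,b']=\langle b,b'\rangle$. Testing with exact $v$ gives $du'=K\,du$. If $u$ is itself exact, then $u'=Ku$. In Hodge coordinates the operator therefore has the form
$$\begin{pmatrix}K&*\\0&K\end{pmatrix},$$
and $K$ merely compares two mass matrices. Suitable transforming smoothers respect this structure, so it extends to the multigrid cycle. We obtain the following results for all three problems and arbitrary topology.

1. **Exact spectrum and GMRES** (Theorem 3.6). Under the norm equivalence of [1] alone, we identify all eigenvalues and bound GMRES in the Sobolev inner product, uniformly in the mesh. For the circumcentric lumping in 2D, GMRES terminates in at most three steps.
2. **Multigrid** (Theorem 4.6). On nested quasi-uniform meshes, an additive multilevel method is a uniform preconditioner for every such lumping. The V-cycle is one if the lumping passes a patch test and the damping is small enough. If the lumped products are also nested on closed forms, no smallness is needed, and the cycle is a uniformly convergent solver for the lumped system.
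3. **Examples** (Section 5). Under Freudenthal refinement, the three lumpings of [1] satisfy both conditions in 2D and the patch test in 3D. With norm equivalence alone, the spectral radius of the V-cycle-preconditioned operator can grow exponentially in the number of levels.

The results have three limitations. For GMRES in the Euclidean inner product, our iteration bound contains an additional term $O(\log(1/h))$. We do not treat the W-cycle. Our smoothers use Richardson relaxation on the transformed system, or symmetric Gauss–Seidel on the form $[d\cdot,d\cdot]$, with a modified transformation for the Hodge-Laplacian. Gauss–Seidel on the transformed system, as used in the experiments of [1], is not covered.

The argument of [1] is based on operator preconditioning [13]. Nguyen, Cools and Le [16] recently obtained mesh-independent GMRES bounds in that framework, on sufficiently fine meshes and under compactness assumptions. We need neither. Chen, Wu, Zhong and Zhou [8] analyse a variable V-cycle for the Schur complement of the vector Laplacian on convex domains. Triangular structure is familiar from constraint preconditioning [14], where the constraint block is kept exactly, whereas here every block is altered. Related splittings and inverse formulas appear in [5, 19]. Our smoothers combine ideas of Wittum [18] and Hiptmair [12]. For the diagonal blocks we adapt multilevel theory from [3, 7, 17, 20, 21] and Griebel's view of multigrid as block Gauss–Seidel [11].

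Section 2 states the problems. Section 3 treats the exact lumped inverse, Section 4 the multilevel methods, and Section 5 the examples.

## 2 Continuous Framework

### 2.1 Differential Forms

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz polytope of arbitrary topology. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The space $\mathring H\Lambda^p$ consists of the $p$-forms $u$ with $u,du\in L^2$ and vanishing trace [2].

We use one regularity result. It follows from [10, Theorem 1.1] for $s=0,-1$ and the open mapping theorem.

**(F1)** Every $b\in d\mathring H\Lambda^{p-1}$ equals $d\varphi$ for a form $\varphi$ with coefficients in $H^1_0(\Omega)$ and $\|\varphi\|_{H^1}\le C\|b\|$.

### 2.2 The Three Problems

The **Hodge–Dirac** problem (D) is posed on $\bigoplus_p\mathring H\Lambda^p$ with the bilinear form
$$a(u,v)=\langle du,v\rangle+\langle u,dv\rangle .$$
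The **Hodge–Laplace** problem (L), for $1\le k\le n$, is posed on $\mathring H\Lambda^{k-1}\times\mathring H\Lambda^k$ with
$$a((\sigma,u),(\tau,v))=-\langle\sigma,\tau\rangle+\langle u,d\tau\rangle+\langle d\sigma,v\rangle+\langle du,dv\rangle .$$
The **magnetostatic** problem (M) is the case $k=1$ with the term $-\langle\sigma,\tau\rangle$ removed.

## 3 Discrete Setting

Let $V=\bigoplus_pV^p$ be the lowest-order Whitney forms with vanishing trace on a mesh from a uniformly shape-regular family. Set $V^p=0$ for $p<0$ and $p>n$. Let $\mathfrak Z=\ker d$ and $\mathfrak B=dV$ be the closed and exact forms in $V$, and note that $\mathfrak Z^0=0$. The symbols $\lesssim$ and $\sim$ hide constants independent of the mesh. Primes denote dual spaces and $^T$ denotes transposition.

We recall a standard fact [2, 9, 15].

**(F2)** There are uniformly $L^2$-bounded projections $\pi$ onto $V$ that commute with $d$ on $\mathring H\Lambda^p$ and induce the identity on cohomology, so that $z-\pi z$ is exact for closed $z$. Moreover,
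$$\operatorname{dist}_{L^2}(v,\mathfrak Z)\le c_P\|dv\|\qquad(v\in V),\tag{3.1}$$
with $c_P$ independent of the mesh.

### 3.1 Mass-Lumping

Let $[\cdot,\cdot]$ be a second inner product on $V$ for which forms of different degrees are orthogonal. As in [1], we assume the following.

**Assumption 3.1 (Norm Equivalence).** There are mesh-independent constants $0<c_-<c_+$ such that
$$c_-^2[v,v]\le\|v\|^2\le c_+^2[v,v]\qquad(v\in V).$$

Then (3.1) holds in the lumped norm with constant $c_Pc_+/c_-$. The results of this section use only (3.1), Assumption 3.1 and, for (M), the fact that $\mathfrak Z^0=0$. They therefore also apply to higher-order complexes and to the zero-mean $n$-forms used in [1].

### 3.2 A Common Form of the Discrete Problems

Let $X=V$ for (D) and $X=V^{k-1}\times V^k$ otherwise. We embed $X$ by a map $\iota=(\iota_1;\dots;\iota_r)$ into a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_r$ of Whitney spaces, whose factors we call *slots*. The table defines $\iota$, an involution $J$ of $\mathcal X$, and subspaces $W_i\subset\mathcal X_i$.

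| | $r$ | $\iota x$ | $J$ | $W_1;\dots;W_r$ |
|---|---|---|---|---|
| (D) | 2 | $(u;\,du)$ | $(y_1;y_2)\mapsto(y_2;y_1)$ | $\mathfrak B;\ \mathfrak B$ |
| (L) | 3 | $(u;\,\sigma,du;\,d\sigma)$ | $(y_1;y_2,y_2';y_3)\mapsto(y_3;-y_2,y_2';y_1)$ | $\mathfrak B^k;\ \mathfrak Z^{k-1}\times\mathfrak B^{k+1};\ \mathfrak B^k$ |
| (M) | 3 | $(u;\,du;\,d\sigma)$ | $(y_1;y_2;y_3)\mapsto(y_3;y_2;y_1)$ | $\mathfrak B^1;\ \mathfrak B^2;\ \mathfrak B^1$ |

In each case $a(x,y)=\langle\iota x,J\iota y\rangle$. We equip $X$ with the norm $\|x\|_X=\|\iota x\|$. This is the $H\Lambda$ norm for (D) and (L), and is equivalent to it for (M).

Let $M,\tilde M:\mathcal X\to\mathcal X'$ be the consistent and lumped mass operators, and let $J$ act on $\mathcal X'$ by transposition. The consistent and lumped system operators $X\to X'$ are
$$A=\iota^TJM\iota,\qquad\tilde A=\iota^TJ\tilde M\iota .$$

Put $\mathcal F_i=\{x\in X:\iota_jx=0\text{ for }j>i\}$. From the table, $\iota_i\mathcal F_i=W_i$ for $i\ge2$, while $\iota_1\mathcal F_1$ consists of all closed forms in $\mathcal X_1$. The harmonic space is $\mathfrak H=\{x\in\mathcal F_1:\iota_1x\perp W_1\}$.

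With $\Pi_i$ the $L^2$-orthogonal projection onto $W_i$, define
$$\Phi x=(\Pi_1\iota_1x;\dots;\Pi_r\iota_rx)\in W:=W_1\times\dots\times W_r .$$

**Lemma 3.2 (Hodge Coordinates).** We have $\Phi\mathcal F_i=W_1\times\dots\times W_i$, $\ker\Phi=\ker A=\mathfrak H$, and
$$\|\Phi x\|\sim\operatorname{dist}_X(x,\mathfrak H)\sim\|Ax\|_{X'} .$$
The same holds for $\tilde A$, with $\Phi$ and $\mathfrak H$ replaced by their lumped analogues $\tilde\Phi$ and $\tilde{\mathfrak H}$.

*Proof.* The first identity follows by induction on $i$ from $\Pi_i\iota_i\mathcal F_i=W_i$.

The map $\Phi$ is bounded and vanishes on $\mathfrak H$. It retains $du$, $d\sigma$, the closed part of $\sigma$ and the exact part of $u$. By (3.1), the parts of $u$ and $\sigma$ orthogonal to $\mathfrak Z$ are bounded by $c_P\|du\|$ and $c_P\|d\sigma\|$. Only the harmonic part of $u$ remains, which proves the first equivalence.

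The form $a$ vanishes if one argument lies in $\mathfrak H$, because $\iota_rX=W_1$. Hence $a(x,y)=\langle\mathcal A\Phi x,J\Phi y\rangle$ for a uniformly bounded operator $\mathcal A$ on $W$.

Let $x\in\mathcal F_i$ and $y\in\mathcal F_{r+1-j}$, so that $J\iota y$ is supported in the slots $\ge j$. If $j>i$, then $a(x,y)=0$. If $j=i$, then $a(x,y)=\langle\iota_ix,(J\iota y)_i\rangle$, and at least one of the two factors lies in $W_i$, so both may be projected by $\Pi_i$. Thus $\mathcal A$ is block upper triangular with identity diagonal. Since $r\le3$, its inverse is uniformly bounded, which gives the second equivalence. The lumped case is identical. ∎

Let $X^\perp=\{x:[\iota_1x,\iota_1y]=0\text{ for all }y\in\tilde{\mathfrak H}\}$. For $g\in X'$, define $x=\tilde A^+g\in X^\perp$ by requiring $(\tilde Ax)(y)=g(y)$ for all $y\in X^\perp$. By Lemma 3.2 this is well defined and $\|\tilde A^+\|_{X'\to X}\lesssim1$. If there are no harmonic forms, then $\tilde A^+=\tilde A^{-1}$.

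### 3.3 Triangular Preconditioners

**Definition 3.3.** The *lift* of $\mathsf B:X'\to X$ is $\hat{\mathsf B}=\iota\mathsf B\iota^TJ:\mathcal X'\to\mathcal X$. We call $\mathsf B$ *triangular* if $\hat{\mathsf B}$ is block upper triangular with respect to the slots, and each diagonal block $G_i$ is symmetric with range in $W_i$. The $G_i$ are the *symbols* of $\mathsf B$, and we write
$$K_i=G_iM|_{W_i}:W_i\to W_i .$$
A family of triangular operators is a *uniform preconditioner* if $\|\mathsf B\|_{X'\to X}\lesssim1$ and the spectra of the self-adjoint operators $K_i$ lie in a fixed interval $[\alpha,\beta]$ with $0<\alpha<\beta$.

Since $\iota$ is an isometric embedding, $\|\hat{\mathsf B}\|=\|\mathsf B\|$. Directly from the definition,
$$\iota\mathsf BA=\hat{\mathsf B}M\iota,\qquad\widehat{\mathsf BA\mathsf C}=\hat{\mathsf B}M\hat{\mathsf C}.\tag{3.2}$$
So lifting replaces the indefinite operator $A$ by the mass operator $M$.

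**Lemma 3.4.** The operator $\tilde A^+$ is triangular. Its symbols are determined by $G_if\in W_i$ and $[G_if,w]=f(w)$ for all $w\in W_i$.

*Proof.* Let $f\in\mathcal X'$ be supported in slot $i$, and let $x=\tilde A^+\iota^TJf$. Then
$$[\iota x,J\iota y]=f(J\iota y)\qquad(y\in X^\perp).$$
Note that $\iota_j(\mathcal F_j\cap X^\perp)=W_j$ for every $j$, now including $j=1$.

Suppose $x\in\mathcal F_j$ for some $j\ge i$, as is true for $j=r$. Test with $y\in\mathcal F_{r+1-j}\cap X^\perp$. Then $J\iota y$ is supported in the slots $\ge j$, and its $j$-th entry $w$ ranges over $W_j$. We obtain $[\iota_jx,w]=0$ if $j>i$, and $[\iota_ix,w]=f(w)$ if $j=i$. Since $\iota_jx\in W_j$, descending induction on $j$ gives $x\in\mathcal F_i$ and $\iota_ix=G_if$. ∎

**Proposition 3.5 (Spectrum and GMRES).** Let $\mathsf B$ be triangular.

(a) We have $\Phi\mathsf BA=\mathsf T\Phi$, where $\mathsf T$ is block upper triangular on $W$ with diagonal blocks $K_i$. In particular, the eigenvalues of $\mathsf BA$ on $X/\mathfrak H$ are those of the $K_i$, with multiplicities.

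(b) Let $\mathsf B$ be a uniform preconditioner. Then $\|\mathsf T\|+\|\mathsf T^{-1}\|\lesssim1$. For $g\in\operatorname{ran}A$, the iterates of GMRES for $\mathsf BAx=\mathsf Bg$ in the inner product of $X$ satisfy, for $m\ge1$,
$$\|g-Ax_m\|_{X'}\lesssim m^{2r-2}q^m\|g-Ax_0\|_{X'},\qquad q=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.\tag{3.3}$$

*Proof.* (a) The operator $\mathsf T$ is well defined because $\ker\Phi=\ker A$. Let $x\in\mathcal F_i$. By (3.2), $\mathsf BAx\in\mathcal F_i$ and $\iota_i\mathsf BAx=G_iM\iota_ix$. A symmetric operator with range in $W_i$ vanishes on the annihilator of $W_i$, so $G_iM\iota_ix=K_i\Pi_i\iota_ix$. The claim now follows from $\Phi\mathcal F_i=W_1\times\dots\times W_i$.

(b) Lemma 3.2 gives $\|\mathsf T\|\lesssim\|\mathsf B\|\lesssim1$. Triangularity and $\|K_i^{-1}\|\le\alpha^{-1}$ give $\|\mathsf T^{-1}\|\lesssim1$. Consequently, for every $e\in X$,
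$$\|\Phi e\|\lesssim\|\mathsf T\Phi e\|\le\|\mathsf BAe\|_X\lesssim\|Ae\|_{X'}\lesssim\|\Phi e\| .$$
GMRES minimizes $\|\mathsf BAe\|_X$ over the errors $e=\chi(\mathsf BA)e_0$, where $\deg\chi\le m$ and $\chi(0)=1$. It thus suffices to find one such $\chi$ with $\|\chi(\mathsf T)\|\lesssim m^{2r-2}q^m$.

Write
$$H=\frac{(\beta+\alpha)I-2\mathsf T}{\beta-\alpha}=H_0+N,$$
where $H_0$ is the block diagonal part. Then $H_0$ is self-adjoint with $\|H_0\|\le1$, and $N$ is strictly upper triangular with $\|N\|\lesssim1$. Let $\mathcal C_m$ and $\mathcal U_m$ be the Chebyshev polynomials of the first and second kind. Variation of constants in their recurrence gives
$$\mathcal C_m(H)=\mathcal C_m(H_0)+\mathcal U_{m-1}(H_0)N+2\sum_{j=1}^{m-1}\mathcal U_{m-1-j}(H_0)\,N\,\mathcal C_j(H).$$
We have $\|\mathcal C_m(H_0)\|\le1$, $\|\mathcal U_j(H_0)\|\le j+1$ and $m+2\sum_{j=1}^{m-1}(m-j)=m^2$. By induction on $s$, the part of $\mathcal C_m(H)$ of degree $s$ in $N$ has norm at most $(m^2\|N\|)^s$. This part vanishes for $s\ge r$, so $\|\mathcal C_m(H)\|\lesssim m^{2r-2}$.

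Dividing by $\mathcal C_m\big(\frac{\beta+\alpha}{\beta-\alpha}\big)\ge\frac12q^{-m}$ gives the required polynomial. ∎

### 3.4 Spectral Equivalence

**Theorem 3.6 (Exact Spectrum and Uniform GMRES Convergence).** Under Assumption 3.1, the following hold for (D), (L) and (M), for any topology.

(a) The eigenvalues of $\tilde A^+A$ on $X/\mathfrak H$ are, with multiplicities, those of the symmetric problems
$$w\in W_i,\qquad\langle w,w'\rangle=\lambda[w,w']\quad\text{for all }w'\in W_i\qquad(i=1,\dots,r).$$
In particular, they are real and lie in $[c_-^2,c_+^2]$.

(b) The condition number of $\tilde A^+A$ on $X/\mathfrak H$ is uniformly bounded, and (3.3) holds for $\mathsf B=\tilde A^+$ with
$$q=\frac{c_+-c_-}{c_++c_-}.$$
The hidden constants depend only on $c_\pm$ and $c_P$.

(c) If the two inner products agree on closed forms, then GMRES finds a solution of $Ax=g\in\operatorname{ran}A$ in at most $r$ steps, in any inner product.

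*Proof.* By Lemma 3.4, $[K_iw,w']=\langle w,w'\rangle$ on $W_i$. Hence $\tilde A^+$ is a uniform preconditioner with $\alpha=c_-^2$ and $\beta=c_+^2$, and Proposition 3.5 gives (a) and (b). In case (c) every $K_i$ is the identity, so $(I-\mathsf T)^r=0$. ∎

By (a), the extreme eigenvalues are exactly the best constants in Assumption 3.1 restricted to the spaces $W_i$. They do not depend on the Poincaré constant, nor on how the lumping acts on forms that are not closed.

**Remark 3.7.** Let $n=2$ and use the circumcentric lumping of discrete exterior calculus on an acute mesh. A triangle $T$ has weight $1/|T|$. An edge has weight $\frac12(\cot\theta+\cot\theta')$, where $\theta,\theta'$ are the opposite angles. Closed Whitney forms are piecewise constant, so the cotangent formula shows that (c) applies. GMRES then needs at most two steps for (D) and three for (L) and (M).

**Remark 3.8.** The proof of (3.3) works for every inner product uniformly equivalent to that of $X$, such as $[\iota\cdot,\iota\cdot]$. It also covers restarted GMRES once the restart length exceeds a mesh-independent number. With right preconditioning, the residuals are $A\chi(\mathsf BA)e_0$, so (3.3) holds for minimization in $X'$.

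On quasi-uniform meshes, the Euclidean norm of the residual vector is equivalent to the $X'$ norm up to powers of $h$. Unrestarted Euclidean GMRES therefore reaches a relative tolerance $\varepsilon$ in $O(\log(1/\varepsilon)+\log(1/h))$ steps.

## 4 Multigrid

Let $\mathcal T_0,\dots,\mathcal T_L$ be nested, uniformly shape-regular and quasi-uniform meshes with $h_\ell\sim2^{-\ell}$. A subscript $\ell$ indicates the level, and $A$ is the consistent operator on level $L$. Constants may depend on $\mathcal T_0$ and on the relaxation parameter $\omega$ below, but not on $L$. Prolongation is inclusion and restriction is its transpose. Both are suppressed in the notation.

Each level carries an inner product $(\cdot,\cdot)_\ell$. It is either the $L^2$ product or a diagonal lumping
$$(u,v)_\ell=\sum_E\mu_E\int_Eu\int_Ev,\qquad\mu_E\sim h_\ell^{\,n-2\dim E},$$
where $E$ runs over the faces of $\mathcal T_\ell$ that carry degrees of freedom. The condition on the weights is Assumption 3.1 for diagonal lumpings. Let $M_\ell$ be the associated mass operator and $A_\ell=\iota^TJM_\ell\iota$. Define $A_\ell^+$ as in Section 3.2.

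### 4.1 Transforming Smoothers

**Assumption 4.1 (Relaxation).** For $\ell\ge1$ we have $R_\ell=\omega R_\ell^\circ$ with a fixed $\omega\in(0,2)$. The operator $R_\ell^\circ:V_\ell'\to V_\ell$ is symmetric positive definite, preserves the form degree, and satisfies
$$(dv,dv)_\ell\le\big((R^\circ_\ell)^{-1}v\big)(v)\sim h_\ell^{-2}\|v\|^2\qquad(v\in V_\ell).$$

The basic example is $R_\ell^\circ=\lambda_\ell^{-1}\tilde M_\ell^{-1}$. Here $\tilde M_\ell$ is a lumped mass operator, and $\lambda_\ell\sim h_\ell^{-2}$ bounds the eigenvalues of $\tilde M_\ell^{-1}d^TM_\ell d$.

In degrees below $n$ one may instead use symmetric Gauss–Seidel for the matrix $\mathbf L+\mathbf D+\mathbf L^T$ of $(d\cdot,d\cdot)_\ell$. Indeed, $(\mathbf D+\mathbf L)\mathbf D^{-1}(\mathbf D+\mathbf L^T)$ dominates this matrix and lies between $\mathbf D/4$ and $C\mathbf D$.

A smoothing step is $x\mapsto x+\mathsf S_\ell(g-A_\ell x)$, where
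$$\mathsf S_\ell=dR_\ell+R_\ell d^T\quad\text{for (D)},\qquad
\mathsf S_\ell=\begin{pmatrix}-dR_\ell d^T&R_\ell d^T\\ dR_\ell&R_\ell\end{pmatrix}\quad\text{for (L) and (M)}.$$
The matrix is written in the ordering $(\sigma,u)$. Its upper left entry vanishes for $k=1$. On the coarsest level we set $\mathsf S_0=A_0^+$.

In the basic example with $M_\ell=\tilde M_\ell$, this is Richardson relaxation after a right transformation. With $\tilde\delta$ the lumped adjoint of $d$, the transformation is
$$d+\tilde\delta\qquad\text{or}\qquad\begin{pmatrix}-d\tilde\delta&\tilde\delta\\ d&I\end{pmatrix}.$$
For (D) and (M) these are the transformations of [1]. For (L), we have replaced the entry $-I$ used in [1] by $-d\tilde\delta$. The transformed system then consists of two decoupled lumped Hodge-Laplacians, for every $k$.

**Lemma 4.2.** For $\ell\ge1$, the smoother $\mathsf S_\ell$ is triangular and each of its symbols is $dR_\ell d^T$. Every entry of $\hat{\mathsf S}_\ell$ is a signed sum of at most two of the operators $dR_\ell d^T$, $dR_\ell$, $R_\ell d^T$ and $R_\ell$.

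*Proof.* Drop the level index and put $G=dRd^T$. Using $d^2=0$, we find for (D) and (L), respectively,
$$\hat{\mathsf S}=\begin{pmatrix}G&dR+Rd^T\\0&G\end{pmatrix},\qquad
\hat{\mathsf S}=\begin{pmatrix}G&-dR&Rd^T&R\\0&G&0&Rd^T\\0&0&G&dR\\0&0&0&G\end{pmatrix}.$$
In the second matrix the rows correspond to $u,\sigma,du,d\sigma$. For (M), delete its second row and column. ∎

### 4.2 Multigrid Algorithm

The V-cycle with one pre- and one post-smoothing step is given by $\mathsf B_0=\mathsf S_0$ and
$$\mathsf B_\ell=2\mathsf S_\ell-\mathsf S_\ell A_\ell\mathsf S_\ell+(I-\mathsf S_\ell A_\ell)\,\mathsf B_{\ell-1}\,(I-A_\ell\mathsf S_\ell).\tag{4.1}$$
For lumped level products, this is the V-cycle of [1] with the smoothers above. Its additive counterpart is
$$\mathsf B^{\rm add}=\sum_{\ell=0}^L\mathsf S_\ell .$$
For both examples of $R_\ell$, applying either operator costs $O(\dim X_L)$ operations.

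Let $\phi_F$ be the Whitney basis form of a face $F$, and let $\operatorname{st}F$ be the union of the closed simplices containing $F$. The value $(u,d\phi_F)_\ell$ depends only on $u|_{\operatorname{st}F}$.

**Definition 4.3.** The level products *pass the patch test* if $(c,d\phi_F)_\ell=0$ for every constant form $c$ and every face $F$ of $\mathcal T_\ell$ whose star lies in the interior of a simplex of $\mathcal T_0$. They are *nested on closed forms* if $(z,z')_\ell=(z,z')_{\ell-1}$ for all $z,z'\in\mathfrak Z_{\ell-1}$.

The $L^2$ products have both properties, the first by Stokes' theorem.

### 4.3 Multilevel Estimates

On $V_\ell$ we use the Hilbert norm
$$|u|_\ell=h_\ell^{-1}\min\big\{(\|v\|^2+\|w\|^2)^{1/2}:\ u=dv+w,\ v,w\in V_\ell\big\}.$$
Its dual norm is $h_\ell(\|d^Tf\|^2+\|f\|^2)^{1/2}$, where functionals carry the dual $L^2$ norm. The inverse inequality gives $\|u\|\lesssim|u|_\ell$.

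**Lemma 4.4 (Strengthened Cauchy–Schwarz Inequality).** If the patch test holds, then for $j\le\ell$, $u\in V_j$ and $y\in V_\ell$,
$$|(u,y)_\ell|\lesssim2^{-(\ell-j)/2}\|u\|\,|y|_\ell .$$

*Proof.* Take the optimal splitting $y=dv+w$. Then $|(u,w)_\ell|\lesssim h_\ell\|u\||y|_\ell$, which is small enough.

Expand $v=\sum_Fv_F\phi_F$, so that $\|v\|^2\sim\sum_Fv_F^2\|\phi_F\|^2$, and put $\theta=h_\ell/h_j$. By scaling,
$$|(u,d\phi_F)_\ell|\lesssim h_\ell^{n/2-1}\|\phi_F\|\,\eta_F\qquad\text{with }\eta_F=\|u\|_{L^\infty(\operatorname{st}F)} .$$
Suppose $\operatorname{st}F$ lies in the interior of some $T\in\mathcal T_j$. The patch test lets us subtract a constant from $u$, which is affine on $T$. For such $F$ we may therefore take $\eta_F=\theta\|u\|_{L^\infty(T)}$.

Each $T$ contains $O(\theta^{-n})$ stars of this kind and overlaps $O(\theta^{1-n})$ others. Hence
$$h_\ell^n\sum_F\eta_F^2\lesssim h_\ell^n\big(\theta^{2-n}+\theta^{1-n}\big)\sum_{T\in\mathcal T_j}\|u\|_{L^\infty(T)}^2\lesssim\theta\|u\|^2 .$$
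The Cauchy–Schwarz inequality now gives $|(u,dv)_\ell|\lesssim\theta^{1/2}\|u\|\,h_\ell^{-1}\|v\|$. ∎

The next lemma is the usual reduction to a scalar multilevel splitting, cf. [21]. We include the proof for arbitrary dimension and topology.

**Lemma 4.5 (Stable Decomposition).** Every $z\in\mathfrak Z_L^p$ can be written as $z=z_0+\sum_{\ell=1}^Ldv_\ell$, with $z_0\in\mathfrak Z_0^p$, $v_\ell\in V_\ell^{p-1}$ and
$$\|z_0\|^2+\sum_{\ell=1}^Lh_\ell^{-2}\|v_\ell\|^2\lesssim\|z\|^2 .$$
If $z\in\mathfrak B_L^p$, one can take $z_0\in\mathfrak B_0^p$.

*Proof.* We may assume $L\ge1$. Put $b=z$ if $z\in\mathfrak B_L^p$, and $b=z-\pi_0z$ otherwise. By (F2) and (F1), $b=d\varphi$ with $\varphi\in H^1_0$ and $\|\varphi\|_{H^1}\lesssim\|z\|$.

Let $Q_\ell$ be the componentwise $L^2$ projection onto continuous piecewise linear functions on $\mathcal T_\ell$ with zero boundary values. We use the classical estimate [6, 17]
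$$\sum_{\ell\ge0}h_\ell^{-2}\|\varphi-Q_\ell\varphi\|^2\lesssim\|\varphi\|_{H^1}^2 .\tag{4.2}$$
It holds in every dimension, by second-order approximation of $H^2_0$ functions and the interpolation identity $H^1_0=(L^2,H^2_0)_{1/2,2}$.

With $Q_{-1}=0$, define
$$v_\ell=\pi_\ell(Q_\ell-Q_{\ell-1})\varphi\quad(0\le\ell<L),\qquad v_L=\pi_L(\varphi-Q_{L-1}\varphi).$$
The form $dQ_\ell\varphi$ is piecewise constant and lies in $\mathring H\Lambda^p$, so it belongs to $V_\ell$. Since also $b\in V_L$, the projections drop out when $d$ is applied. The sum telescopes to $\sum_{\ell=0}^Ldv_\ell=b$.

Finally, $\|v_\ell\|\lesssim\|\varphi-Q_{\ell-1}\varphi\|$. Take $z_0=z-b+dv_0$ and apply (4.2). ∎

### 4.4 Convergence

**Theorem 4.6 (Uniform Multilevel Preconditioning).** Consider (D), (L) or (M) on the hierarchy above, for any topology, and let Assumption 4.1 hold.

(a) $\mathsf B^{\rm add}$ is a uniform preconditioner for $A$.

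(b) If the patch test holds, there is an $\omega_0>0$, independent of $L$, such that $\mathsf B_L$ is a uniform preconditioner for $A$ for each fixed $\omega\le\omega_0$.

(c) If the patch test holds and the products are nested on closed forms, then $\mathsf B_L$ is a uniform preconditioner for $A$ for each fixed $\omega\in(0,2)$. Moreover, there is a $\delta<1$, independent of $L$, such that for $g\in\operatorname{ran}A_L$ the iteration $x_{m+1}=x_m+\mathsf B_L(g-A_Lx_m)$ satisfies
$$\|g-A_Lx_m\|_{X'}\lesssim m^{r-1}\delta^m\|g-A_Lx_0\|_{X'}\qquad(m\ge1).$$

In all three cases, the preconditioned FEEC operator has real spectrum in a fixed interval $[\alpha,\beta]\subset(0,\infty)$ on $X_L/\mathfrak H_L$, and the GMRES bound (3.3) holds.

*Proof.* The last sentence follows from Proposition 3.5 once (a)–(c) are proved.

*Step 1: multilevel operators.* Let $\mathbb V=\bigoplus_{\ell=0}^LV_\ell$, with squared norm $\sum_\ell|u_\ell|_\ell^2$. Define $\mathbb P:\mathbb V\to V_L$ and $\mathbb M,\mathbb L:\mathbb V\to\mathbb V'$ by
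$$\mathbb P\mathbf u=\sum_\ell u_\ell,\qquad(\mathbb M\mathbf u)(\mathbf y)=\sum_\ell(u_\ell,y_\ell)_\ell,\qquad(\mathbb L\mathbf u)(\mathbf y)=\sum_{j<\ell}(u_j,y_\ell)_\ell .$$
These operators act on each component of $\mathcal X$ separately. Clearly $\mathbb M$ is uniformly bounded. Lemma 4.4 for the $L^2$ products shows that $\mathbb P$ is uniformly bounded into $L^2$. Under the patch test, the same lemma bounds $\mathbb L$.

Let $\mathbb S=\operatorname{diag}(\hat{\mathsf S}_0,\dots,\hat{\mathsf S}_L)$. For $\ell\ge1$ we have $\|R_\ell f\|\lesssim h_\ell^2\|f\|$. Each of the four operators in Lemma 4.2 is therefore uniformly bounded from the dual of $|\cdot|_\ell$ to $|\cdot|_\ell$. Together with Lemma 3.4 on level $0$, this shows that $\mathbb S$ is uniformly bounded and upper triangular with respect to the slots.

*Step 2: the lifted cycle.* By (3.2), $\hat{\mathsf B}_\ell$ satisfies (4.1) with $\hat{\mathsf S}_\ell$ and $M_\ell$ in place of $\mathsf S_\ell$ and $A_\ell$. This includes $\ell=0$ if we set $\hat{\mathsf B}_{-1}=0$, since $\mathsf S_0A_0\mathsf S_0=\mathsf S_0$.

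Apply the lifted cycle to $f$. The right-hand sides on the levels are $f_L=f$ and $f_{\ell-1}=(f_\ell-M_\ell\hat{\mathsf S}_\ell f_\ell)|_{V_{\ell-1}}$. Thus $\mathbf f=\mathbb P^Tf-\mathbb L^T\mathbb S\mathbf f$.

The outputs $s_\ell=\hat{\mathsf B}_\ell f_\ell$ have increments $y_\ell=s_\ell-s_{\ell-1}$, where $s_{-1}=0$. These satisfy $\mathbf y=(2\mathbb S-\mathbb S\mathbb M\mathbb S)\mathbf f-\mathbb S\mathbb L\mathbf y$. Therefore
$$\hat{\mathsf B}_L=\mathbb P\,(I+\mathbb S\mathbb L)^{-1}(2\mathbb S-\mathbb S\mathbb M\mathbb S)(I+\mathbb L^T\mathbb S)^{-1}\mathbb P^T,\qquad\hat{\mathsf B}^{\rm add}=\mathbb P\mathbb S\mathbb P^T.\tag{4.3}$$
The inverses exist because $\mathbb L$ is strictly triangular in the level index. All factors are upper triangular with respect to the slots. The diagonal blocks of (4.3) are thus obtained by replacing $\mathbb S$ with its diagonal blocks.

*Step 3: the symbols.* Fix a slot $i$, and let $\mathbb G$ be the corresponding diagonal block of $\mathbb S$. Let $\mathbb H$ be the orthogonal sum of the following Hilbert spaces:

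- on level $0$, the space $W_{i,0}$ with the product $(\cdot,\cdot)_0$;
- on level $\ell\ge1$, the Whitney forms of degree one less than those in slot $i$, with the product induced by $R_\ell^{-1}$.

We identify $\mathbb H$ with its dual and define $\mathbb C(z_0,v_1,\dots,v_L)=(z_0,dv_1,\dots,dv_L)$. Lemmas 3.4 and 4.2 give $\mathbb G=\mathbb C\mathbb C^T$. By Assumption 4.1,
$$|dv_\ell|_\ell\le h_\ell^{-1}\|v_\ell\|\le C\sqrt\omega\,\|v_\ell\|_{\mathbb H}\qquad(\ell\ge1),\tag{4.4}$$
with $C$ independent of $\omega$. Hence $\mathbb P\mathbb C:\mathbb H\to W_{i,L}$ is uniformly bounded. By Lemma 4.5 it has a uniformly bounded right inverse. Consequently,
$$\|(\mathbb P\mathbb C)^Tf\|_{\mathbb H}\sim\sup_{0\ne w\in W_{i,L}}\frac{f(w)}{\|w\|}.\tag{4.5}$$
The operator $\mathsf B^{\rm add}$ is bounded by Step 1, and its symbol is $(\mathbb P\mathbb C)(\mathbb P\mathbb C)^T$. So (4.5) proves (a).

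For the V-cycle, put
$$\Lambda=\mathbb C^T\mathbb L\mathbb C,\qquad\Lambda_0=\mathbb C^T\mathbb M\mathbb C,\qquad Y=I+\Lambda,\qquad D=2I-\Lambda_0 .$$
Assumption 4.1 gives $0\le\Lambda_0\le\max(1,\omega)<2$, so $D\sim I$. Since $(I+\mathbb G\mathbb L)\mathbb C=\mathbb CY$, the $i$-th diagonal block of $\hat{\mathsf B}_L$ is
$$G_i=(\mathbb P\mathbb C)\,\Theta\,(\mathbb P\mathbb C)^T,\qquad\Theta=Y^{-1}DY^{-T}.\tag{4.6}$$
This block is symmetric with range in $W_{i,L}$, so $\mathsf B_L$ is triangular.

*Step 4: reduction to one bound.* Suppose that the patch test holds and that $\|Y^{-1}\|\lesssim1$ in every slot. Then $\Theta\sim I$. By (4.5) and (4.6), the spectra of the $K_i$ lie in a fixed positive interval.

Moreover, the operator
$$(I+\mathbb G\mathbb L)^{-1}=I-\mathbb CY^{-1}\mathbb C^T\mathbb L$$
and its transpose are uniformly bounded. These are the inverses of the diagonal blocks of $I+\mathbb S\mathbb L$ and $I+\mathbb L^T\mathbb S$, which are bounded and triangular with at most three slots. Both inverses in (4.3) are therefore uniformly bounded, and so is $\mathsf B_L$. Thus $\mathsf B_L$ is a uniform preconditioner.

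*Step 5: proof of (b).* The value $(\mathbb L\mathbf u)(\mathbf y)$ does not involve $y_0$. Hence (4.4) gives $\|\Lambda\|\le C_*\sqrt\omega$, with $C_*$ independent of $\omega$ and $L$. For $\omega\le\omega_0:=\min(1,1/(4C_*^2))$ we obtain $\|Y^{-1}\|\le2$.

*Step 6: proof of (c).* The components of $\mathbb C\mathbf v$ are closed forms. By nestedness, their level products can all be evaluated on level $L$. Therefore
$$Y+Y^T-D=\Lambda+\Lambda^T+\Lambda_0=(\mathbb P\mathbb C)^TM_L(\mathbb P\mathbb C)\ge0 .$$
It follows that $Y+Y^T\ge D\gtrsim I$, so $\|Y^{-1}\|\lesssim1$ and Step 4 applies.

Expanding $(Y-D)^TD^{-1}(Y-D)\ge0$ gives
$$\Theta^{-1}=Y^TD^{-1}Y\ge Y+Y^T-D=(\mathbb P\mathbb C)^TM_L(\mathbb P\mathbb C).$$
So the eigenvalues of $G_iM_L$ on $W_{i,L}$ are at most $1$. By (4.5) and (4.6), they are at least $1-\delta$ for some fixed $\delta\in(0,1)$.

Now apply Proposition 3.5 with $(\cdot,\cdot)_L$ in place of the $L^2$ product. In Hodge coordinates, $I-\mathsf B_LA_L$ is bounded and block triangular, with $r$ diagonal blocks of norm at most $\delta$. Its $m$-th power has norm $\lesssim m^{r-1}\delta^m$, and Lemma 3.2 converts this into the stated residual bound. ∎

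## 5 Examples

### 5.1 Admissible Level Products

One may take $(\cdot,\cdot)_\ell$ to be the $L^2$ product and use lumping only in $R_\ell$. Then Theorem 4.6(c) applies in every dimension and for every lumping satisfying Assumption 3.1. The V-cycle solves the FEEC system itself at a uniform rate, without an outer Krylov method.

We next consider lumped operators on all levels. The three choices in [1] are:

- the scaled identity $\mu_E=h_\ell^{\,n-2\dim E}$, where we take $h_\ell=2^{-\ell}h_0$;
- the absolute row sums of the consistent mass matrix, which we form before eliminating boundary unknowns;
- the ratio of the barycentric dual volume to the primal volume.

**Proposition 5.1.** Let the hierarchy be generated by Freudenthal refinement [4], that is, red refinement for $n=2$ and Bey's rule for $n=3$. Then each of the three lumpings passes the patch test. For $n=2$, each is also nested on closed forms.

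*Proof.* Inside a coarse simplex, $\mathcal T_\ell$ is an affine image of the Kuhn triangulation of $\mathbb Z^n$. That triangulation is invariant under $x\mapsto x_*-x$ for all $x_*\in\mathbb Z^n$. After the affine map, these symmetries are still point reflections, hence isometries. On a given level, each weight $\mu_E$ depends only on the congruence class of $E$ together with its star.

Let $F$ be as in Definition 4.3 with $\dim F\in\{0,1\}$, and let $c$ be a constant form of degree $\dim F+1$. The reflection $\varrho$ in the midpoint of $F$ maps $\operatorname{st}F$ to itself and preserves the weights of the faces containing $F$. We have
$$\varrho^*\phi_F=(-1)^{\dim F}\phi_F,\qquad\varrho^*c=(-1)^{\dim F+1}c .$$
Hence $(c,d\phi_F)_\ell=-(c,d\phi_F)_\ell=0$.

If $\dim F=n-1$, the two adjacent simplices have equal volumes and therefore equal weights, so their contributions cancel. For $n\le3$ these cases cover all faces $F$ with $d\phi_F\ne0$.

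Now let $n=2$. Closed forms are piecewise constant, and $\mathfrak Z^0=0$. In degree one, $\mu_E=\sum_{T\supset E}\mu_{E,T}$, where $\mu_{E,T}$ is invariant under similarities. For the scaled identity, $\mu_{E,T}=\frac12$. A triangle $T$ on which the form equals $c$ contributes $\sum_{E\subset T}\mu_{E,T}(\int_Ec)^2$. Each of its four children is an image of $T$ under a map $x\mapsto x_*\pm x/2$, and so contributes a quarter of this amount.

In degree two, the weight of a child is four times that of its parent, and the integral is divided by four. Again each child contributes a quarter. ∎

Thus Theorem 4.6(c) applies to these lumpings in 2D, and Theorem 4.6(b) applies in 3D.

### 5.2 Norm Equivalence Is Not Enough for the V-Cycle

**Proposition 5.2.** Consider (D) on $\Omega=(0,1)$, with uniform meshes of width $h_\ell=2^{-\ell-1}$. Give the vertices the weight $h_\ell$ and the cells the weights $(1+\xi_E/2)/h_\ell$, with $\xi_E=0$ on level $0$. Let $R_\ell=t\,h_\ell^2M_\ell^{-1}$ with $0<t\le1/14$. For every $L\ge1$ there are signs $\xi_E=\pm1$ on the levels $1,\dots,L$ such that the spectral radius satisfies
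$$\rho(\mathsf B_LA)\ge\frac{t^2}8\Big(1+\frac{t^2}8\Big)^{L-1}.$$

Assumptions 3.1 and 4.1 hold uniformly here, with $\omega=6t$. So no fixed damping, however small, can replace the patch test in Theorem 4.6(b).

*Proof.* Identify 1-forms with piecewise constant functions. Let $\Delta_\ell$ be the unscaled graph Laplacian of the cells of $\mathcal T_\ell$, so that $0\le\Delta_\ell\le4$. A direct computation gives
$$dR_\ell d^TM_\ell z=t\Delta_\ell\big((1+\xi_\ell/2)z\big).$$
Fix $z_0\in\mathfrak B_0$ with $\|z_0\|=1$, and set $z_\ell=(I-dR_\ell d^TM_\ell)z_{\ell-1}$.

Unrolling (4.1) writes the symbol of $\mathsf B_L$ as a sum of positive semidefinite terms, one per level. The term from level $0$ dominates $f\mapsto f(z_L)z_L$. Proposition 3.5(a) therefore gives $\rho(\mathsf B_LA)\ge\|z_L\|^2$.

Put $U_j=(I-t\Delta_L)\cdots(I-t\Delta_{j+1})$, with $U_L=I$. Every factor is an $L^2$ contraction. Let $y$ be piecewise constant on $\mathcal T_j$, and let $i>j$. Then $\Delta_iy$ is supported on the two fine cells next to each jump of $y$, so
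$$\|\Delta_iy\|^2\le8\cdot2^{j-i}\|y\|^2 .$$
Telescoping and the symmetry of $\Delta_i$ yield
$$|\langle U_jy-y,y\rangle|\le t\sum_{i>j}\|y\|\,\|\Delta_iy\|\le7t\|y\|^2 .$$
Hence $\|U_jy\|\ge\frac12\|y\|$.

Choose the signs independently and uniformly at random. Then
$$z_L=U_0z_0-\frac t2\sum_{j=1}^L\sum_{E\in\mathcal T_j}\xi_E\,z_{j-1}|_E\;U_j\Delta_j\mathbf 1_E .$$
The scalar coefficients $\xi_E\,z_{j-1}|_E$ have mean zero and are uncorrelated. Also $\|\Delta_j\mathbf 1_E\|^2\ge2h_j$. Therefore
$$\mathbb E\|z_L\|^2\ge\frac{t^2}8\sum_{j=0}^{L-1}\mathbb E\|z_j\|^2 .$$
This holds for every $L\ge1$, so induction gives $\mathbb E\|z_L\|^2\ge\frac{t^2}8(1+\frac{t^2}8)^{L-1}$. Some choice of signs attains at least the mean. ∎

## 6 Conclusion

Preconditioning by the mass-lumped operator produces a block triangular operator whose diagonal blocks compare two inner products on closed forms. This determines the spectrum and gives mesh-independent GMRES bounds in the Sobolev inner product, under the norm equivalence of [1] and for any topology.

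The transforming smoothers of Section 4.1 preserve this structure. They yield a uniform additive method in general, and a uniform V-cycle under the conditions of Theorem 4.6. It remains open whether the damping restriction can be removed for the three standard lumpings in 3D. The W-cycle and Gauss–Seidel on the transformed system also remain to be analysed.

## References

1. R. Dabetić, *Multigrid preconditioning for FEEC using mass-lumping and transforming smoothers*, arXiv:2606.17934, 2026.
2. D. N. Arnold, *Finite Element Exterior Calculus*, SIAM, 2018.
3. D. N. Arnold, R. S. Falk and R. Winther, *Multigrid in H(div) and H(curl)*, Numer. Math. 85 (2000).
4. J. Bey, *Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes*, Numer. Math. 85 (2000).
5. W. M. Boon, *Solvers for mixed finite element problems using Poincaré operators based on spanning trees*, arXiv:2410.08830, 2024.
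6. F. Bornemann and H. Yserentant, *A basic norm equivalence for the theory of multilevel methods*, Numer. Math. 64 (1993).
7. J. H. Bramble, J. E. Pasciak and J. Xu, *Parallel multilevel preconditioners*, Math. Comp. 55 (1990).
8. L. Chen, Y. Wu, L. Zhong and J. Zhou, *MultiGrid preconditioners for mixed finite element methods of the vector Laplacian*, J. Sci. Comput. 77 (2018).
9. S. H. Christiansen and R. Winther, *Smoothed projections in finite element exterior calculus*, Math. Comp. 77 (2008).
10. M. Costabel and A. McIntosh, *On Bogovskiĭ and regularized Poincaré integral operators for de Rham complexes on Lipschitz domains*, Math. Z. 265 (2010).
11. M. Griebel, *Multilevel algorithms considered as iterative methods on semidefinite systems*, SIAM J. Sci. Comput. 15 (1994).
12. R. Hiptmair, *Multigrid method for Maxwell's equations*, SIAM J. Numer. Anal. 36 (1998).
13. R. Hiptmair, *Operator preconditioning*, Comput. Math. Appl. 52 (2006).
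14. C. Keller, N. I. M. Gould and A. J. Wathen, *Constraint preconditioning for indefinite linear systems*, SIAM J. Matrix Anal. Appl. 21 (2000).
15. M. W. Licht, *Smoothed projections and mixed boundary conditions*, Math. Comp. 88 (2019).
16. H. Q. Nguyen, K. Cools and C. V. Le, *Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning*, arXiv:2612.08715, 2026.
17. P. Oswald, *Multilevel Finite Element Approximation*, Teubner, 1994.
18. G. Wittum, *On the convergence of multi-grid methods with transforming smoothers*, Numer. Math. 57 (1990).
19. H. Xiang, S. Zhang and J. Zou, *Preconditioners and their analyses for edge element saddle-point systems arising from time-harmonic Maxwell equations*, arXiv:1610.03196, 2016.
20. J. Xu, *Iterative methods by space decomposition and subspace correction*, SIAM Rev. 34 (1992).
21. J. Xu, L. Chen and R. H. Nochetto, *Optimal multilevel methods for H(grad), H(curl), and H(div) systems on graded and unstructured grids*, in Multiscale, Nonlinear and Adaptive Approximation, Springer, 2009.
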